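# The Batch-Size Phase Diagram of Normalized Gradient Descent for Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of noise-contrastive estimation (NCE) is exponentially flat when the noise is far from the data. Liu, Rosenfeld, Ravikumar and Risteski showed that normalized gradient descent on an exponential loss, eNCE, still converges in polynomially many steps, given population gradients. We determine how far this guarantee extends to mini-batches, for $n$-fold products of any regular exponential family. There are three phases, with explicit exponential thresholds. With small batches the iterates diverge almost surely. With intermediate batches they settle at a wrong parameter, which we compute: the true log density ratio is stretched by a factor of up to two. Only the largest batches recover the guarantee, and unlimited fresh data does not help in the other two phases. The original NCE loss has no intermediate phase. We also determine the error of the best iterate. With subexponential batches, the path passes by the truth for every target only in the isotropic Gaussian location family.

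## 1 Introduction

Noise-contrastive estimation fits an unnormalized density by training a classifier to tell data from noise (Gutmann and Hyvärinen, 2012). It struggles when the data distribution $P_*$ and the noise distribution $Q$ barely overlap, a situation known as the density chasm (Rhodes et al., 2020). Liu et al. (2022) traced this to a flat loss landscape and proposed two changes: normalize the gradient, and replace the logistic loss by an exponential one. Their main theorem says that normalized gradient descent (NGD) on the resulting eNCE loss visits any fixed neighborhood of the true parameter within polynomially many steps.

That theorem uses the population gradient, whereas an implementation uses a batch. For ordinary stochastic gradient descent on the NCE loss, the batch size only affects speed: one sample from each distribution suffices for eventual convergence. Normalization removes the unbiasedness behind this fact. We therefore give the algorithm a fresh batch at every step, and as many steps as it wants. How large must each batch be, and what happens when it is smaller?

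We answer both questions for product families. Below a curve known from hypothesis testing, normalized methods diverge whatever the loss. Above this curve the original NCE loss succeeds in polynomially many steps. eNCE needs more, and until it gets more it stabilizes at a wrong answer. For example, with subexponential data batches and abundant noise, it learns $p_*^2/q$ instead of $p_*$. When estimating a Gaussian variance, it can settle at a negative variance.

The guarantee of Liu et al. concerns the best iterate, so it could survive even when the last iterate is wrong. We identify the limiting path of the algorithm and show that this does happen for isotropic Gaussian means, even with batches of size one. In every other family, the small-batch path misses almost every target.

### 1.1 Related Work

Lee et al. (2023) proved that NCE with Gaussian noise can need exponentially many samples on product distributions. Chehab et al. (2023) compared classification losses by their asymptotic variance when estimating a normalizing constant. Ryu et al. (2024) gave finite-sample guarantees for NCE variants on bounded exponential families. These results concern empirical minimizers, whose error vanishes as data accumulate. The failures proved here persist with infinitely many samples. Other responses to flatness optimize the likelihood directly (Jiang et al., 2023) or increase the weight of the noise (Yu et al., 2024).

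Hazan et al. (2015) showed that stochastic NGD needs a minimum batch size, and Cutkosky and Mehta (2020) showed that sufficiently long momentum can replace large batches. Our divergence proof uses the perceptron argument of Novikoff (1962).

Our analysis of eNCE uses the fact that a sum of random exponentials can be dominated by its most extreme terms. This is the freezing transition of the random energy model (Derrida, 1981; Ben Arous et al., 2005). The corresponding threshold for importance sampling is due to Chatterjee and Diaconis (2018). Glasserman and Li (2021) derived limiting equations for exponential-loss classifiers when one class becomes infinitely large, which is close to one edge of our phase diagram. Sur and Candès (2019) found a multiplicative bias for logistic regression in a different regime, with many parameters. To our knowledge, the phase diagram, the general formula for the wrong limit, and the best-iterate results are new.

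## 2 Preliminaries

**Exponential family.** Let $Q_1$ be a distribution, let $\phi$ be a statistic with values in $\mathbb R^d$, and let $A(\vartheta)=\log \mathbb E_{Q_1}e^{\langle\vartheta,\phi\rangle}$.

**Assumption 2.1** (Regular family). The set $\mathcal N=\{A<\infty\}$ is open, and $\phi$ has nonsingular covariance.

One sample is a vector $x=(x^1,\dots,x^n)$. The noise is $Q=Q_1^{\otimes n}$, with density $q$, and the model is
$$p_\tau(x)=q(x)e^{\langle\tau,T(x)\rangle},\qquad T(x)=[m(x),-1],\qquad m(x)=\frac1n\sum_{k=1}^n\phi(x^k).$$
The last coordinate of $\tau=[\theta,\alpha]$ estimates the log partition function. The noise has parameter $0$. The data distribution $P_*$ has parameter
$$\tau_*=nz_*,\qquad z_*=[\vartheta_*,A(\vartheta_*)],$$
for a fixed $\vartheta_*\in\mathcal N\setminus\{0\}$. We let $n\to\infty$, which opens the chasm. Constants never depend on $n$.

These families satisfy Assumptions 2.1–2.3 of Liu et al. with polynomial constants. For $\theta=n\vartheta$ with $\vartheta$ in a compact convex subset of $\mathcal N$, the log partition function $nA(\theta/n)$ is $O(1)$-Lipschitz. Moreover,
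$$\mathbb E_\theta\langle v,T\rangle^2=\langle v,[\nabla A(\vartheta),-1]\rangle^2+\tfrac1n\, v_\theta^\top\nabla^2A(\vartheta)v_\theta, \tag{2.1}$$
so the eigenvalues of $\mathbb E_\theta TT^\top$ lie between $\Omega(1/n)$ and $O(1)$. By their Theorem 6.1, population NGD on eNCE comes within a small distance $\delta$ of $\tau_*$ in $O(n^5/\delta^2)$ steps.

**The algorithm.** A batch consists of independent samples $X_1,\dots,X_{B_P}\sim P_*$ and $Y_1,\dots,Y_{B_Q}\sim Q$. With $\nu=B_Q/B_P$, its eNCE and NCE losses are
$$\hat L_{\exp}(\tau)=\frac1{2B_P}\sum_i e^{-\langle\tau,T(X_i)\rangle/2}+\frac1{2B_Q}\sum_j e^{\langle\tau,T(Y_j)\rangle/2},$$
$$\hat L_{\log}(\tau)=\sum_i\log\big(1+\nu e^{-\langle\tau,T(X_i)\rangle}\big)+\sum_j\log\big(1+\nu^{-1}e^{\langle\tau,T(Y_j)\rangle}\big).$$

**Definition 2.1** (Mini-batch NGD). At step $t$, draw a fresh batch with loss $\hat L_t$ and set
$$\tau_{t+1}=\tau_t-\eta_tU_t,\qquad U_t=\nabla\hat L_t(\tau_t)/\|\nabla\hat L_t(\tau_t)\|.$$
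The step sizes $\eta_t>0$ are deterministic, and $0/0=0$. We write $z_t=\tau_t/n$ and $h_t=\eta_t/n$.

**Assumption 2.2** (Batch exponents). $\frac1n\log B_P\to b_P$ and $\frac1n\log B_Q\to b_Q$, with $b_P,b_Q\in[0,\infty)$.

Constant and polynomial batch sizes have exponent zero.

**Large deviations.** We use standard properties of regular families (Brown, 1986). The function $A$ is analytic on $\mathcal N$ with positive definite Hessian. Its conjugate $A^*$ is differentiable on the open set $\nabla A(\mathcal N)$. For $z=[\vartheta,a]$, put $\psi_z(m)=\langle\vartheta,m\rangle-a$, and define
$$I_Q=A^*,\qquad I_P=A^*-\psi_{z_*},\qquad K_P=\{I_P\le b_P\},\qquad K_Q=\{I_Q\le b_Q\}.$$
The functions $I_P$ and $I_Q$ are convex with compact sublevel sets.

Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 6.1.6) states that $\frac1n\log P_*(m\in G)$ has limit superior at most $-\inf_GI_P$ for closed $G$, and limit inferior at least $-\inf_GI_P$ for open $G$. Consequently, for every open $G\supset K_P$ there is $c>0$ such that, for large $n$,
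$$B_P\,P_*(m\notin G)\le e^{-cn}. \tag{2.2}$$
The same statements hold for $Q$. Thus $K_P$ and $K_Q$ describe what a batch can see. Fix $M$ such that all samples in a batch satisfy $\|T\|\le M$, except with exponentially small probability.

For $u\in[0,1]$, let $P_u$ have density $p_u\propto p_*^uq^{1-u}$, and let $m_u=\nabla A(u\vartheta_*)$. The function $uI_P+(1-u)I_Q$ equals $A^*-u\langle\vartheta_*,\cdot\rangle$ up to a constant, so
$$m_u\text{ is the unique minimizer of }uI_P+(1-u)I_Q. \tag{2.3}$$
Define
$$D_P(u)=I_P(m_u)=\tfrac1n\mathrm{KL}(P_u\|P_*),\qquad D_Q(u)=I_Q(m_u)=\tfrac1n\mathrm{KL}(P_u\|Q).$$
With $V(u)=\vartheta_*^\top\nabla^2A(u\vartheta_*)\vartheta_*>0$, we have
$$D_Q(0)=D_P(1)=0,\qquad D_Q'=uV,\qquad D_P'=-(1-u)V. \tag{2.4}$$

**Definition 2.2** (Hoeffding curve). The Hoeffding curve is $\{(D_P(u),D_Q(u)):u\in[0,1]\}$. Let
$$J=\{u\in[0,1]:D_P(u)\le b_P,\ D_Q(u)\le b_Q\}.$$
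The pair $(b_P,b_Q)$ is *below* the curve if the interval $J$ is empty. It is *above* the curve if $J$ is nonempty and the pair is not on the curve.

This curve is the optimal trade-off between error exponents when testing $P_*$ against $Q$ (Hoeffding, 1965). It meets the diagonal at the Chernoff information, which we denote by $b_{\rm Ch}$. We also set
$$b_{\exp}=\max\{D_P(\tfrac12),D_Q(\tfrac12)\}\ \ge\ b_{\rm Ch}.$$

## 3 Overview of results

For equal batch sizes $e^{bn}$, mini-batch NGD behaves as follows.

| Batch exponent | eNCE | NCE |
|---|---|---|
| $b<b_{\rm Ch}$ | diverges | diverges |
| $b_{\rm Ch}<b<b_{\exp}$ | settles at distance $\Theta(n)$ from $\tau_*$ | finds $\tau_*$ |
| $b>b_{\exp}$ | finds $\tau_*$ | finds $\tau_*$ |

**Divergence below the curve:** Almost all batches are separated by one fixed hyperplane, and each of them pushes the parameter outward. In the population gradient, rare batches with much larger gradients cancel this push. Normalization takes away their extra weight (Theorem 4.1).

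**A wrong limit for eNCE:** The eNCE loss compares the two distributions at their geometric midpoint $P_{1/2}$. If a batch cannot see that midpoint from both sides, the comparison moves to the nearest $P_u$ that it can see. This multiplies $\theta_*$ by $2\max\{u,1-u\}$ (Theorem 5.1). Unless $\phi$ is Gaussian, the middle row of the table is nonempty for almost every target.

**The best iterate:** The rescaled iterates follow the gradient flow of an explicit convex function (Theorem 6.1). With subexponential batches, this flow contains every target only for isotropic Gaussians. For nonnegative or unit-bounded statistics and almost every target, it misses for all but finitely many $b<b_{\exp}$ (Theorem 6.2).

**Matching upper bounds:** In the remaining cells, $O(n^5)$ steps give error tending to zero (Theorem 7.1). Both thresholds are therefore sharp.

## 4 Divergence below the Hoeffding curve

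A *normalized method with window $W$* takes steps $\tau_{t+1}=\tau_t+\eta_tG_t/\|G_t\|$. Here $G_t$ is any combination of the vectors $T(X_i)$ and $-T(Y_j)$ from the last $W$ batches, with nonnegative coefficients that are not all zero. This covers NGD on every loss whose derivative in the log density ratio is negative on data and positive on noise. It also covers per-sample gradient clipping and finite-window momentum.

**Theorem 4.1** (Divergence for every loss). *Let $(b_P,b_Q)$ be below the curve, let $W=e^{o(n)}$, and let $n$ be large. For every initialization and every bounded schedule with $\sum_t\eta_t=\infty$, every normalized method with window $W$ has $\|\tau_t\|\to\infty$ almost surely.*

The theorem follows from a lemma that needs no product structure.

**Lemma 4.1.** *Let $w$ be a unit vector and $\mu\in(0,1]$. Suppose that*
$$p:=B_P\,P_*\big(\langle w,T\rangle<\mu\|T\|\big)+B_Q\,Q\big(\langle w,T\rangle>-\mu\|T\|\big)\le\frac{\mu}{4W}.$$
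*For the methods and schedules of Theorem 4.1, with $S_t=\sum_{s<t}\eta_s$, we have $\liminf_t\langle w,\tau_t\rangle/S_t\ge\mu/2$ almost surely.*

*Proof of Theorem 4.1.* The sets $\{u:D_P(u)\le b_P\}$ and $\{u:D_Q(u)\le b_Q\}$ are closed, nonempty and disjoint, so some $u\in[0,1]$ lies in neither. A point of $K_P\cap K_Q$ would contradict (2.3) for this $u$. Hence $K_P$ and $K_Q$ are disjoint compact convex sets.

Strict separation gives a unit vector $w$ and $\mu>0$ with
$$\langle w,[m,-1]\rangle>\mu\|[m,-1]\|\ \text{ on }K_P,\qquad \langle w,[m,-1]\rangle<-\mu\|[m,-1]\|\ \text{ on }K_Q. \tag{4.1}$$
By (2.2), $p$ is exponentially small, and Lemma 4.1 applies. ∎

*Proof of Lemma 4.1.* Let $\xi_t$ indicate that batch $t$ contains a sample of the kind counted by $p$, with $\xi_t=0$ for $t<0$. If the window contains no such sample, each vector $v$ in the combination has $\langle w,v\rangle\ge\mu\|v\|>0$. Then $G_t\neq0$, and $\langle w,G_t\rangle\ge\mu\|G_t\|$ by the triangle inequality. In all cases,
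$$\langle w,\tau_{t+1}-\tau_t\rangle\ge\eta_t\Big(\mu-2\sum_{k=0}^{W-1}\xi_{t-k}\Big). \tag{4.2}$$
For $t\ge0$, the $\xi_t$ are i.i.d. with mean at most $p$. Bounded step sizes satisfy $\sum_t\eta_t^2/S_{t+1}^2<\infty$. Kolmogorov's strong law therefore gives $S_t^{-1}\sum_{s<t}\eta_s\xi_{s-k}\to\mathbb E\xi_0$ for each $k$. Summing (4.2) proves the claim. ∎

### 4.1 Example: 1d Gaussian mean estimation

Consider the first experiment of Liu et al. in its original coordinates: $Q=N(0,1)$, $P_*=N(16,1)$ and $T=[x,-1]$. Take $w=[1,8]/\sqrt{65}$ and $\mu=0.0018$. The required margins hold for data with $x\ge8.125$ and for noise with $x\le7.875$. Each of these events fails with probability below $1.8\times10^{-15}$. By Lemma 4.1, constant-step NGD on either loss diverges almost surely whenever $B_P,B_Q\le10^{11}$.

## 5 The wrong limit of eNCE

Let $(b_P,b_Q)$ be above the curve, and let $u$ be the point of $J$ nearest to $\frac12$. Define
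$$\gamma=2\max\{u,1-u\},\qquad \hat z=z_*+(\gamma-1)\big[\vartheta_*,\langle\vartheta_*,m_u\rangle\big].$$
The function $\psi_{\hat z}$ agrees with $\psi_{z_*}$ at $m_u$ and has $\gamma$ times its slope. In particular, $\hat z\ne z_*$ exactly when $\frac12\notin J$.

**Theorem 5.1** (Limit of mini-batch NGD on eNCE). *For every $\varepsilon>0$ there is $c>0$ such that the following hold for all large $n$ and every $\tau_0$.*

*(a) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\limsup_t\|\tau_t-n\hat z\|\le\varepsilon n$ almost surely.*

*(b) If $\eta_t=\eta\le cn$, then for every $t\ge(\|\tau_0-n\hat z\|-\varepsilon n)_+/(c\eta)$,*
$$\Pr\big(\|\tau_t-n\hat z\|>2\varepsilon n\big)\le c^{-1}e^{-cn/\eta}.$$

NGD cannot distinguish a loss from its logarithm, so we study $\hat F(z)=\frac1n\log\hat L_{\exp}(nz)$. This function is convex, and its gradient is a positive multiple of $\nabla\hat L_{\exp}(nz)$. Its limit is $F=\max\{F_P,F_Q\}$, where
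$$F_P(z)=\max_{m\in K_P}\big\{-\tfrac12\psi_z(m)-I_P(m)\big\},\qquad F_Q(z)=\max_{m\in K_Q}\big\{\tfrac12\psi_z(m)-I_Q(m)\big\}.$$

**Lemma 5.1** (The landscape seen by a batch). *For any batch exponents, $\hat F$ is $M$-Lipschitz with probability tending to one. Moreover, $\hat F\to F$ uniformly on compact sets, in probability.*

**Lemma 5.2** (Its minimizer). *Above the curve, $\hat z$ is the unique minimizer of $F$.*

Lemma 5.1 is proved in Appendix A. We deduce the theorem first and then prove Lemma 5.2.

*Proof of Theorem 5.1.* Let $3g=\min_{\|z-\hat z\|=\varepsilon}F(z)-F(\hat z)$, which is positive by Lemma 5.2. With probability tending to one, $\hat F$ is $M$-Lipschitz and exceeds $\hat F(\hat z)+g$ on this sphere. On that event, convexity gives $\langle\nabla\hat F(z),e\rangle\ge g/\varepsilon$ whenever $\|z-\hat z\|\ge\varepsilon$, where $e$ is the unit vector along $z-\hat z$.

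Put $r=g/(2\varepsilon M)\le\frac12$ and $\rho_t=\|z_t-\hat z\|$. Write $\mathbb E_t$ for expectation given the past. The event above does not depend on $z$, so for large $n$,
$$\mathbb E_t\big\langle U_t,(z_t-\hat z)/\rho_t\big\rangle\ge r\qquad\text{whenever }\rho_t\ge\varepsilon. \tag{5.1}$$

(a) The squared distance to a ball has a $2$-Lipschitz gradient. Hence $R_t=(\rho_t-\varepsilon)_+$ satisfies
$$\mathbb E_tR_{t+1}^2\le R_t^2-2rh_tR_t+h_t^2.$$
The process $R_t^2+\sum_{s\ge t}h_s^2+2r\sum_{s<t}h_sR_s$ is a nonnegative supermartingale. Thus $R_t$ converges and $\sum h_tR_t<\infty$ almost surely. Since $\sum h_t=\infty$, the limit is zero.

(b) Suppose $h=\eta/n\le r\varepsilon$. We always have $|\rho_{t+1}-\rho_t|\le h$. When $\rho_t\ge\varepsilon$, inequality (5.1) gives
$$\mathbb E_t(\rho_{t+1}-\rho_t)\le-rh+\frac{h^2}{2\varepsilon}\le-\frac{rh}2.$$
Let $Z_t=\exp(r(\rho_t-\varepsilon)/(4h))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_tZ_{t+1}\le(1-r^2/16)Z_t$ when $\rho_t\ge\varepsilon$. Otherwise $Z_{t+1}\le2$. Therefore
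$$\mathbb EZ_t\le e^{-r^2t/16}Z_0+32/r^2.$$
The first term is at most one once $t\ge4(\rho_0-\varepsilon)_+/(rh)$. Markov's inequality then gives $\Pr(\rho_t>2\varepsilon)\le(1+32/r^2)e^{-r\varepsilon/(4h)}$. ∎

*Proof of Lemma 5.2.* The point $m_u$ lies in both $K_P$ and $K_Q$. Substituting it into both maxima gives, for every $z$,
$$2F(z)\ge F_P(z)+F_Q(z)\ge-D_P(u)-D_Q(u). \tag{5.2}$$

We claim that $m_u$ attains both maxima at $z=\hat z$. Assume $u\ge\frac12$; the other case is symmetric. Then $\psi_{\hat z}/2$ has slope $u\vartheta_*$, and the claim for $F_Q$ is (2.3).

For $F_P$, note that $u>\frac12$ forces $D_P(u)=b_P$, since otherwise $J$ would contain a point nearer to $\frac12$. If $u=1$, then $K_P=\{m_1\}$ and the claim is immediate. If $u<1$, put $\lambda=u/(1-u)\ge1$ and write
$$-u\langle\vartheta_*,m\rangle-I_P(m)=\lambda\big[-(1-u)\langle\vartheta_*,m\rangle-I_P(m)\big]+(\lambda-1)I_P(m).$$
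The bracket is maximized at $m_u$ by (2.3). The last term either vanishes or is maximized over $K_P$ at $m_u$. This proves the claim.

Since $\psi_{\hat z}(m_u)=\psi_{z_*}(m_u)=D_Q(u)-D_P(u)$, both $F_P(\hat z)$ and $F_Q(\hat z)$ equal $-\frac12(D_P(u)+D_Q(u))$. So $\hat z$ attains equality in (5.2).

Any minimizer $z=[\vartheta,a]$ must also attain equality. Then $m_u$ attains both maxima, and $F_P(z)=F_Q(z)$. Because $(b_P,b_Q)$ is not on the curve, $m_u$ is interior to $K_P$ or to $K_Q$. The first-order condition for that maximum determines $\vartheta$, and $F_P(z)=F_Q(z)$ then determines $a$. ∎

**Corollary 5.1.**

*(a) If $\phi$ is not Gaussian under $Q_1$, then $D_P(\frac12)\neq D_Q(\frac12)$ for almost every $\vartheta_*$. For these targets $b_{\rm Ch}<b_{\exp}$, and $\gamma>1$ whenever $b_P=b_Q\in(b_{\rm Ch},b_{\exp})$.*

*(b) In every family, if $b_P=0$ and $b_Q>\frac1n\mathrm{KL}(P_*\|Q)$, then $\gamma=2$ and $p_{n\hat z}\propto p_*^2/q$.*

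*Proof.* We have $D_Q(\frac12)-D_P(\frac12)=\langle\vartheta_*,\nabla A(\vartheta_*/2)\rangle-A(\vartheta_*)$, which is analytic on the connected set $\mathcal N$. If it vanishes on a set of positive measure, it vanishes identically. The degree-$k$ Taylor term $A_k$ of $A$ at zero then satisfies $(k2^{1-k}-1)A_k=0$. So $A_k=0$ for $k\ge3$, and $\phi$ is Gaussian. The rest of (a) follows from (2.4). In (b), $J=\{1\}$. ∎

**Remark.** The bias is visible at the true parameter itself. From $\psi_{z_*}=I_Q-I_P$,
$$F_P(z_*)=-\tfrac12\min_{K_P}(I_P+I_Q),\qquad F_Q(z_*)=-\tfrac12\min_{K_Q}(I_P+I_Q). \tag{5.3}$$
If $u>\frac12$, then $m_{1/2}$ is interior to $K_Q$ and outside $K_P$. Hence $F(z)=A(\vartheta/2)-a/2$ near $z_*$. By Lemma 5.1 and convexity, the normalized batch gradient at $\tau_*$ converges in probability to the unit vector along $[m_{1/2},-1]$. Thus the gradient has mean zero, yet nearly every batch points the same way.

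### 5.1 Example: Gaussian variance estimation

Let $Q=N(0,I_n)$, $P_*=N(0,9I_n)$ and $\phi(x)=x^2$. Then $\mathcal N=(-\infty,\frac12)$ and $\vartheta_*=\frac49$. With $v=(1-8u/9)^{-1}$,
$$D_Q(u)=\tfrac12(v-1-\log v),\qquad D_P(u)=\tfrac12\big(\tfrac v9-1-\log\tfrac v9\big).$$
This gives $b_{\rm Ch}\approx0.2835$ and $b_{\exp}\approx0.4047$.

For equal batch exponents between $b_{\rm Ch}$ and $D_P(\frac9{16})\approx0.3631$, we have $u>\frac9{16}$ and hence $\gamma\vartheta_*>\frac12$. The algorithm settles at a model with negative precision, which has no finite normalizing constant.

## 6 The best iterate

Let $\zeta(s)$ be the gradient flow of $F$ from the origin. This is the unique Lipschitz curve with $\zeta(0)=0$ and $\zeta'\in-\partial F(\zeta)$ almost everywhere. The value $F(\zeta(s))$ is nonincreasing and tends to $\inf F$. For all $y$ and $s'\ge s$,
$$\|\zeta(s')-y\|^2\le\|\zeta(s)-y\|^2+2(s'-s)\big(F(y)-F(\zeta(s'))\big). \tag{6.1}$$
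These facts hold for every finite convex function (Brézis, 1973). Let $\Gamma$ be the closure of the range of $\zeta$.

**Theorem 6.1** (Error of the best iterate). *Let $(b_P,b_Q)$ be off the curve. Run mini-batch NGD on eNCE from $\tau_0=0$, with constant step size $\eta=hn$, for $t_n$ steps. If $h\to0$, $ht_n\to\infty$ and $h\log t_n\to0$, then*
$$\frac1n\min_{t\le t_n}\|\tau_t-\tau_*\|\ \to\ \operatorname{dist}(z_*,\Gamma)\quad\text{in probability.}$$
*Below the curve, the same holds for the infimum over all $t\geq0$.*

These conditions cover the step size and horizon of Liu et al. Whenever $z_*\notin\Gamma$, their guarantee fails by a constant fraction of the initial distance.

**Theorem 6.2** (When the path meets the target).

*(a) Let $b_P=b_Q=0$, and let $\phi$ be centered under $Q_1$. If $\phi\sim N(0,\sigma^2I)$ for some $\sigma$, then $z_*\in\Gamma$ for every $\vartheta_*$. Otherwise $z_*\notin\Gamma$ for almost every $\vartheta_*$.*

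*(b) Suppose $1+\langle\phi(x),\phi(x')\rangle\ge0$ for all $x,x'$, as holds when $\|\phi\|\le1$ or $\phi\ge0$ coordinatewise. For almost every $\vartheta_*$, we have $z_*\notin\Gamma$ for all but finitely many $b_P=b_Q=b\in[0,b_{\exp})$.*

Part (a) suggests why the best-iterate plot for Gaussian means in Liu et al. can look successful despite Section 4.1: a diverging path can cross the target on its way out. Their experiment scales the statistic differently, so Theorem 6.2 does not apply to it literally.

Both proofs use the following consequence of the definitions:
$$-\partial F_P\subset\{\tfrac12[m,-1]:m\in K_P\},\qquad -\partial F_Q\subset\{-\tfrac12[m,-1]:m\in K_Q\}. \tag{6.2}$$
The set $-\partial F$ lies in the convex hull of the two right-hand sides.

*Proof of Theorem 6.1.* We first show that the iterates track $\zeta$ on $[0,S]$, for any $S>0$ with $F(\zeta(S))>\inf F$.

Choose $y$, $g>0$ and $\rho\in(0,1)$ such that $F\ge F(y)+3g$ on the $\rho$-neighborhood of $\zeta([0,S])$. Let $\mathcal K$ be a compact set containing $y$ and the unit neighborhood of $\zeta([0,S+1])$. Call a batch *accurate* if $\hat F$ is $M$-Lipschitz and $\sup_{\mathcal K}|\hat F-F|\le\varepsilon_n$. By Lemma 5.1, we can choose $\varepsilon_n\to0$ so that a batch is accurate with probability at least $1-\varepsilon_n$.

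Define a clock with $s_0=0$. It advances by $\Delta_t=h/\|\nabla\hat F_t(z_t)\|$ on accurate batches and stands still on the others. Put $e_t=\|z_t-\zeta(s_t)\|$, and stop when $s_t>S$ or $e_t>\rho$.

Before stopping, an accurate batch has $\hat F_t(z_t)-\hat F_t(y)\ge g$. Its gradient at $z_t$ therefore has norm at least $g/\operatorname{diam}\mathcal K$, and $h/M\le\Delta_t\le O(h)$. Convexity of $\hat F_t$ gives
$$e_{t+1}^2\le\|z_t-\zeta(s_{t+1})\|^2+2\Delta_t\big(F(\zeta(s_{t+1}))-F(z_t)+2\varepsilon_n\big)+h^2.$$
Applying (6.1) with comparison point $z_t$ cancels the values of $F$ and leaves
$$e_{t+1}^2\le e_t^2+4\Delta_t\varepsilon_n+h^2.$$
An inaccurate batch gives $e_{t+1}^2\le e_t^2+3h$.

Among the first $k=\lceil2MS/h\rceil$ batches, at most $\sqrt{\varepsilon_n}\,k$ are inaccurate, with probability at least $1-\sqrt{\varepsilon_n}$. On this event $e_t=o(1)$ uniformly up to stopping, and the clock passes $S$ by step $k\le t_n$. The iterates up to that step are within Hausdorff distance $o(1)$ of $\zeta([0,S])$.

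It remains to choose $S$ and control the later iterates.

*Below the curve.* By (4.1) and (6.2), $F$ has no minimizer and $\langle w,\zeta'\rangle\ge\mu/2$. Choose $S$ with $\langle w,\zeta(S)\rangle\ge2\|z_*\|+2$. By (4.2) and Hoeffding's inequality, the probability that $\langle w,z_t\rangle$ ever drops by more than $1$ from its value at the stopping time is at most
$$\sum_{j\ge1}e^{-\mu/(2h)-j\mu^2/8}=o(1).$$
Outside this event, all later iterates are farther from $z_*$ than the origin is. The same is true of the rest of $\zeta$.

*Above the curve.* By Lemma 5.2 and (6.1), $\|\zeta(s)-\hat z\|$ decreases to zero. Also $\hat z\ne0$. For small $\varepsilon$, choose $S$ with $\|\zeta(S)-\hat z\|=\varepsilon/2$. Apply Theorem 5.1(b) from the stopping time. All later iterates up to $t_n$ stay within $2\varepsilon$ of $\hat z$, except with probability $t_nc^{-1}e^{-c/h}=o(1)$. The two distances in the theorem thus differ by at most $3\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

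For Theorem 6.2, we show that the flow keeps the two halves of the loss balanced.

**Lemma 6.1.** *If $1+\langle m,m'\rangle\ge0$ for all $m\in K_P$ and $m'\in K_Q$, then $F_P=F_Q$ on $\Gamma$.*

*Proof of Theorem 6.2.* (a) Here $K_P=\{m_1\}$ and $K_Q=\{0\}$, so
$$F(z)=\tfrac12\max\{a-\langle\vartheta,m_1\rangle,\,-a\}.$$
Along the flow, $\vartheta$ is a nonnegative multiple of $m_1$ by (6.2), and $2a=\langle\vartheta,m_1\rangle$ by Lemma 6.1. Since $\inf F=-\infty$, the set $\Gamma$ is the whole ray through $[m_1,\|m_1\|^2/2]$. Hence $z_*\in\Gamma$ if and only if
$$\vartheta_*\text{ is a positive multiple of }\nabla A(\vartheta_*)\quad\text{and}\quad 2A(\vartheta_*)=\langle\vartheta_*,\nabla A(\vartheta_*)\rangle.$$
Both conditions hold for $A(\vartheta)=\sigma^2\|\vartheta\|^2/2$.

Conversely, suppose they hold on a set of positive measure. The second then holds identically by analyticity, so $(k-2)A_k=0$ for all $k$. Thus $A(\vartheta)=\frac12\vartheta^\top\Sigma\vartheta$. By the first condition, the eigenvectors of $\Sigma$ have positive measure, so $\Sigma$ is a multiple of the identity.

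(b) The sets $K_P$ and $K_Q$ lie in the closed convex hull of the range of $\phi$, so Lemma 6.1 applies. By (5.3), it suffices to show that
$$\Phi(b)=\min_{K_P}(I_P+I_Q)-\min_{K_Q}(I_P+I_Q)$$
has finitely many zeros in $[0,b_{\exp})$. The hypothesis excludes Gaussian $\phi$. By Corollary 5.1(a) and symmetry, we may assume $D_Q(\frac12)<D_P(\frac12)$.

If $D_Q(\frac12)\le b<D_P(\frac12)$, then $m_{1/2}\in K_Q\setminus K_P$, and (2.3) gives $\Phi(b)>0$.

If $0\le b\le D_Q(\frac12)$, define $u_Q\le\frac12<u_P$ by $D_Q(u_Q)=D_P(u_P)=b$. For $u=u_P<1$,
$$(1-u)(I_P+I_Q)=\big[uI_P+(1-u)I_Q\big]-(2u-1)I_P.$$
Over $K_P$, the point $m_{u_P}$ minimizes the bracket and maximizes $I_P$, so it minimizes $I_P+I_Q$. This also holds if $u_P=1$, since $K_P$ is then a single point. The same argument applies to $K_Q$, and therefore
$$\Phi(b)=D_Q(u_P)-D_P(u_Q).$$
By (2.4), $D_Q(u)/u^2$ and $D_P(u)/(1-u)^2$ are positive and analytic on $[0,1]$. So $\sqrt{D_Q}$ and $\sqrt{D_P}$ extend analytically past the endpoints, with nonvanishing derivatives. It follows that $\Phi$ is an analytic function of $\sqrt b$ on the closed interval under consideration. It is nonzero at the right endpoint, so it has finitely many zeros. ∎

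*Proof of Lemma 6.1.* Both functions vanish at the origin. On a time interval where $F_P>F_Q$, the value $F_P=F$ is nonincreasing. On that interval, $\zeta'=\frac12[m,-1]$ almost everywhere, with $m\in K_P$. Each affine function in the definition of $F_Q$ then has derivative $\frac14(1+\langle m,m'\rangle)\ge0$ along the flow. So $F_P-F_Q$ is nonincreasing wherever it is positive, and it can never become positive. The same argument applies to $F_Q-F_P$. ∎

## 7 Matching upper bounds

**Theorem 7.1.** *Run mini-batch NGD from $\tau_0=0$ with step size $\eta=n^{-3/2}$, for $t_n=\lceil\|z_*\|^2n^5\rceil$ steps. Then $\|\tau_{t_n}-\tau_*\|\to0$ in probability in each of the following cases.*

*(a) The loss is eNCE, $b_P>D_P(\frac12)$ and $b_Q>D_Q(\frac12)$.*

*(b) The loss is NCE, $(b_P,b_Q)$ is above the curve, and $B_P,B_Q\ge n^{12}$.*

The error here is not divided by $n$. Case (b) includes polynomial data batches with abundant noise, where eNCE doubles $\theta_*$. The proof applies the argument of Lemma 5.1 and Theorem 5.1 of Liu et al. to each batch. It needs the following estimate, proved in Appendix B.

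**Lemma 7.1.** *In either case, the loss can be multiplied by a positive deterministic factor so that, with probability $1-o(n^{-5})$,*
$$\|\nabla\hat L(\tau_*)\|\le n^{-3},\qquad cn^{-5/2}I\preceq\nabla^2\hat L(\tau_*)\preceq c^{-1}I,$$
*where $c>0$ is a constant.*

*Proof of Theorem 7.1.* Fix $\delta\in(0,1)$. With probability tending to one, all $t_n$ batches satisfy Lemma 7.1 and have $\|T\|\le M$ on every sample. Both scalar losses satisfy $|\ell'''|\le\ell''$. So on the unit ball around $\tau_*$, the Hessian stays within a factor $e^M$ of its value at $\tau_*$.

By Taylor's theorem, $\hat L-\hat L(\tau_*)$ is $\Omega(\delta^2n^{-5/2})$ on the sphere of radius $\delta$ around $\tau_*$. It is $O(n^{-3})$ on the ball of radius $\eta$. If $\|\tau_t-\tau_*\|\ge\delta$ and $n$ is large, convexity therefore gives $\hat L_t(\tau_t)>\hat L_t(\tau_*+\eta U_t)$. The gradient inequality yields $\langle U_t,\tau_t-\tau_*\rangle\ge\eta$, and so
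$$\|\tau_{t+1}-\tau_*\|^2\le\|\tau_t-\tau_*\|^2-\eta^2.$$
The iterates enter the $\delta$-ball within $\lceil\|\tau_*\|^2/\eta^2\rceil=t_n$ steps. From then until $t_n$, they stay within $\delta+\eta$ of $\tau_*$. ∎

## 8 Conclusion and Discussions

For product families, the polynomial guarantee for NGD on eNCE extends to mini-batches once both halves of a batch reach the geometric midpoint of data and noise. With smaller batch exponents the algorithm diverges or settles at a stretched parameter, and further data cannot repair it. The original logistic loss attains the smallest batch exponents at which a normalized method can be stable.

We have not analyzed the transition windows at the phase boundaries. Sections 5–7 use the averaged statistic $m(x)$, and NGD is sensitive to rescalings of it that depend on $n$. Theorem 4.1 covers finite-window momentum, but methods with infinite memory, such as Adam, remain open.

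## Appendix

### A Proof of Lemma 5.1 (the landscape seen by a batch)

The gradient of $\hat F$ is a convex combination of the vectors $-T(X_i)/2$ and $T(Y_j)/2$. The Lipschitz claim follows from the choice of $M$. Since $F$ is also Lipschitz, it remains to prove convergence at each fixed $z$.

Put $f=-\psi_z/2$ and $\Sigma_n=B_P^{-1}\sum_ie^{nf(m(X_i))}$. We show that $\frac1n\log\Sigma_n\to F_P(z)$ in probability. The noise term is handled in the same way.

**Upper bound.** Fix $\varepsilon>0$. By lower semicontinuity, each $m\in K_P$ is the center of an open ball on whose closure $f\le f(m)+\varepsilon$ and $I_P\ge I_P(m)-\varepsilon$. Finitely many of these balls cover $K_P$; let $G$ be their union. For large $n$, Cramér's theorem gives
$$\mathbb E_{P_*}\big[e^{nf(m)}\mathbf 1_{m\in G}\big]\le e^{n(F_P(z)+3\varepsilon)}.$$
By (2.2) and Markov's inequality, $\Sigma_n\le e^{n(F_P(z)+4\varepsilon)}$ with probability tending to one.

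**Lower bound.** Take any $m'$ with $I_P(m')<b_P$, or take $m'=m_1$ if $b_P=0$. Let $G$ be an open ball around $m'$ on which $f\ge f(m')-\varepsilon$. Then $\pi_n=P_*(m\in G)\ge e^{-n(I_P(m')+o(1))}$.

The fraction of the data batch in $G$ has mean $\pi_n$ and variance $\pi_n(1-\pi_n)/B_P$. This variance is $o(\pi_n^2)$, because $B_P\pi_n\to\infty$ in the first case and $\pi_n\to1$ in the second. Hence $\Sigma_n\ge\frac12\pi_ne^{n(f(m')-\varepsilon)}$ with probability tending to one.

If $b_P=0$, this finishes the proof. Otherwise, let $m^\circ$ attain $F_P(z)$ and take $m'=(1-\varepsilon)m^\circ+\varepsilon m_1$. Convexity gives $I_P(m')\le(1-\varepsilon)I_P(m^\circ)<b_P$, and so $f(m')-I_P(m')\ge F_P(z)-O(\varepsilon)$. ∎

### B Proof of Lemma 7.1 (concentration at the optimum)

Both losses have $\mathbb E\nabla\hat L(\tau_*)=0$. It suffices to prove the eigenvalue bounds for the expected Hessian, and to show that the gradient and Hessian are within $n^{-3}$ of their means with probability $1-o(n^{-5})$. Each fixed moment of $\|T\|$ under $P_u$ is bounded uniformly in $n$ and $u$.

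#### B.1 The eNCE loss

Divide the loss by $\int\sqrt{p_*q}$. The entries of its gradient and Hessian at $\tau_*$ are then fixed linear combinations of importance-sampling estimates of $\mathbb E_{P_{1/2}}f$, where $f$ is an entry of $T$ or $TT^\top$. The proposals are $P_*$ and $Q$. The expected Hessian is $\frac14\mathbb E_{P_{1/2}}TT^\top$, so (2.1) gives the eigenvalue bounds.

For concentration we truncate, following Chatterjee and Diaconis (2018). Let $\Lambda=dP_{1/2}/dP_*$ and choose $\beta\in(D_P(\frac12),b_P)$. Under $P_{1/2}$, the variable $\frac1n\log\Lambda$ is an average of i.i.d. terms with mean $D_P(\frac12)$ and exponential moments. Hence $P_{1/2}(\Lambda>e^{n\beta})$ is exponentially small. By Cauchy–Schwarz, so is
$$\mathbb E_{P_*}\big[\Lambda|f|\mathbf 1_{\Lambda>e^{n\beta}}\big]=\mathbb E_{P_{1/2}}\big[|f|\mathbf 1_{\Lambda>e^{n\beta}}\big].$$
The batch average of $\Lambda f\mathbf 1_{\Lambda\le e^{n\beta}}$ has variance at most $e^{n\beta}\,\mathbb E_{P_{1/2}}f^2/B_P$, which is also exponentially small. The estimate therefore has exponentially small mean absolute error. The same holds for $Q$, and Markov's inequality completes this case.

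#### B.2 The NCE loss

Put
$$y=\log\frac{B_Pp_*}{B_Qq},\qquad \omega=\frac{B_Pp_*\cdot B_Qq}{B_Pp_*+B_Qq},\qquad N(u)=\int(B_Pp_*)^u(B_Qq)^{1-u}.$$
Differentiating the loss shows that its expected Hessian at $\tau_*$ is $\int\omega\,TT^\top$. By independence, the total variances of the gradient and Hessian are at most $\int\omega\|T\|^2$ and $\int\omega\|T\|^4$.

Let $u$ minimize $N(\cdot)$ on $[0,1]$, and write $N=N(u)$. Then
$$\omega=\frac{N\,p_u}{e^{uy}+e^{-(1-u)y}}.$$
The derivative of $\log N$ at $u$ is $\bar y=\mathbb E_{P_u}y$. Minimality gives $u\bar y\le0\le(1-u)\bar y$, including when $u$ is an endpoint. Hence
$$\tfrac12e^{-|y-\bar y|}\,p_u\le\omega/N\le p_u. \tag{B.1}$$

Divide the loss by $N$. By (B.1), the expected Hessian is now $O(1)$ and both variances are $O(1/N)$. Chebyshev's inequality gives failure probability $O(n^6/N)$.

**The bound $N\ge n^{12}$.** If $b_P,b_Q>0$, then $J$ has an interior point $u_0$, since a one-point $J$ would put $(b_P,b_Q)$ on the curve. Both constraints are strict at $u_0$. Since $\int p_*^uq^{1-u}=\exp(-n\min(uI_P+(1-u)I_Q))$,
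$$\tfrac1n\log N\ge u\big(b_P-D_P(u_0)\big)+(1-u)\big(b_Q-D_Q(u_0)\big)-o(1),$$
and $N$ is exponentially large.

If $b_P=0$, then $b_Q>D_Q(1)$. The convex function $\log N(\cdot)$ has derivative $nD_Q(1)-\log\nu<0$ at $1$, so $N=N(1)=B_P\ge n^{12}$. The case $b_Q=0$ is symmetric.

**The smallest eigenvalue.** Write $y-\bar y=\sum_k\chi_k$, where $\chi_k=\langle\vartheta_*,\phi(x^k)-m_u\rangle$. Let $m'=\frac1n\sum_{k\ge2}\phi(x^k)$. For a sufficiently large constant $\kappa$, the event
$$\mathcal E=\Big\{\Big|\sum_{k\ge2}\chi_k\Big|\le\kappa,\ \|m'\|\le\kappa\Big\}$$
has $P_u$-probability $\Omega(n^{-1/2})$, uniformly in $u$. Indeed, the Berry–Esseen theorem gives this bound for the first condition, and the second fails with probability $O(1/n)$ by Chebyshev's inequality.

For a unit vector $v=[v_\theta,v_\alpha]$, we have
$$\langle v,T\rangle=\langle v',[\phi(x^1),-1]\rangle,\qquad v'=[v_\theta/n,\ v_\alpha-\langle v_\theta,m'\rangle].$$
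On $\mathcal E$, $\|v'\|=\Omega(1/n)$. The matrix $\mathbb E_{P_u}\big[e^{-|\chi_1|}[\phi(x^1),-1][\phi(x^1),-1]^\top\big]$ is positive definite, continuous in $u$, and independent of $n$. Conditioning on $x^2,\dots,x^n$ therefore gives
$$\mathbb E_{P_u}\big[e^{-|y-\bar y|}\langle v,T\rangle^2\big]\ge e^{-\kappa}P_u(\mathcal E)\cdot\Omega(n^{-2})=\Omega(n^{-5/2}).$$
Together with (B.1), this proves the lemma. ∎
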